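# Non-Submodularity and Query Complexity: Lower Bounds for Black-Box Seed Selection with Supermodular Degree Δ

Claude

*Autonomous unpublished manuscript*

***Abstract*—Crowd influence makes the spread of a seed set non-submodular. Zheng, Wang, and Wu treat this problem with two greedy algorithms whose ratios are about 1/Δ, where Δ is the supermodular degree. These algorithms are given the modularity sets, evaluate the objective $2^{O(\Delta)}\mathrm{poly}(n)$ times on $n$ nodes, and work for every monotone objective. This paper bounds how far such algorithms can be improved. First, the worst-case ratio Θ(1/Δ) is optimal for that number of evaluations. Second, for infinitely many $n$ and every $2\le\Delta\le n$, even $2^{n/16}$ evaluations give a ratio of only O(log Δ/Δ). Both bounds hold for randomized algorithms under a cardinality constraint, with no complexity assumption. They concern general monotone objectives in the value-oracle model. They extend to hypergraph cascades accessed through the same oracle, provided that seeds come from a candidate set on which $n$ and Δ are measured.**

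***Index Terms*—Influence maximization; supermodular degree; value oracle; lower bounds; locally testable codes.**

## I. Introduction

A viral marketing campaign chooses $k$ seed users and relies on a social network to reach the others. Under the independent cascade model on a graph, the spread is submodular, and greedy selection has ratio $1-1/e$ [2]. This guarantee fails when a group of users has more influence than its members have separately.

Zheng, Wang, and Wu [1] model such groups by hyperedges. They measure the loss of submodularity by the supermodular degree Δ, the largest number of nodes that can raise the marginal gain of one node. Their Improved Greedy and Capped Greedy algorithms, adapted from [4], have ratios $1/(\Delta+2)$ and $1-e^{-1/(\Delta+1)}$. The analyses use only monotonicity, the modularity sets, and evaluations of the objective. We ask whether any algorithm with this information can do substantially better.

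The question has two difficulties. The first is that [1] is aimed at networks with $\Delta=o(n)$, so its algorithms may use $2^{o(n)}$ evaluations. A lower bound against polynomial time would not address them. The second is that the algorithm is told every pair of nodes that complement each other. A hard instance must concentrate all complementarity on a public graph of degree Δ and still hide its optimum.

Our contributions are as follows, and Table I compares them with the greedy guarantee.

- With $2^{O(\Delta)}\mathrm{poly}(n)$ value queries, the best worst-case ratio for monotone objectives is Θ(1/Δ). The proof takes a convex function of the seed density and moves all its complementarity onto a random graph.
- With $2^{n/16}$ value queries, the ratio is still O(log Δ/Δ). This holds for infinitely many $n$ and all $2\le\Delta\le n$, including constant Δ. The proof hides the optimum among the words of a locally testable code.
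- Both bounds hold for influence spreads with a candidate seed set. They make no claim about algorithms that read the hyperedge list, or about spreads in which every node may be a seed.

**TABLE I. Ratios for monotone objectives with given modularity sets.**

| Queries | Best ratio | Range | Source |
|---|---|---|---|
| $n^2 2^{\Delta}$ | $\ge 1/(\Delta+2)$ | all $n,\Delta$ | [1], [4] |
| $2^{A\Delta}$, $A$ fixed | $\le C_A/\Delta$ | $n\ge C_A\Delta$ | Theorem 1 |
| $2^{n/16}$ | $\le C\log\Delta/\Delta$ | infinitely many $n$, $2\le\Delta\le n$ | Theorem 2 |

## II. Related Works

Feige and Izsak [3] introduced the supermodular degree. Feldman and Izsak [4] obtained the two ratios above and observed that an exponential dependence on Δ in the number of queries is necessary. They proved nearly matching NP-hardness for intersections of matroids. For a cardinality constraint, their hardness theorem excludes constant ratios under the Small-Set Expansion Hypothesis and states no rate in Δ. We know of no earlier bound on the ratio in terms of Δ for this constraint that is unconditional and allows the greedy query budget.

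For submodular objectives, Nemhauser and Wolsey [6] showed that $1-1/e$ is optimal with polynomially many queries. The closest non-submodular result is due to Chen, Teng, and Zhang [5]. They proved a query lower bound for ratios above $1/(d+1)$, where $d$ is the supermodular *width*. Their hard functions equal $\lfloor |S|/(d+1)\rfloor$ on small sets. For $d\ge1$ these functions have supermodular degree $n-1$, so they give no corresponding bound in terms of Δ.

We use several known ideas. Hiding a random half of the ground set in a smooth function, and repairing small errors with a concave term, come from symmetry-gap arguments [7], [8]. Repeating a test and sampling a bounded-degree family of repetitions is standard in hardness of approximation [11], [12]. Locally testable codes of constant rate, distance, and locality were constructed in [9], [10]. Yoshida and Zhang [13] used locally testable codes for lower bounds on sensitivity. The cancellation in Section IV and the gluing in Section V are, to our knowledge, new.

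## III. Model and Formulation

### A. Model and Notations

Let $V$ be a set of $n$ nodes. An *objective* is a monotone function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$. For distinct $u,w\notin S$, let
$$D_{uw}f(S)=f(S\cup\{u,w\})-f(S\cup\{u\})-f(S\cup\{w\})+f(S).$$

***Definition 1:*** The modularity set $M_u$ consists of the nodes $w$ such that $D_{uw}f(S)>0$ for some $S$. The supermodular degree of $f$ is $\max_u|M_u|$.

***Definition 2:*** Let Γ be a graph on $V$. A *non-edge* is a pair of distinct non-adjacent nodes. A function $f$ is Γ-submodular if $D_{uw}f\le0$ for every non-edge $\{u,w\}$.

We write $e(S)$ for the number of edges of Γ inside $S$, and $z^+$ for $\max\{z,0\}$.

### B. Problem Formulation

An algorithm receives $k$ and all the modularity sets. It may query $f$ adaptively on arbitrary sets, use randomness, and compute without limit. It must output a *feasible* set, meaning one of size at most $k$. It has ratio $r$ if its expected value is at least $r$ times the optimum on every instance.

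***Definition 3:*** $\rho(n,\Delta,Q)$ is the supremum of the ratios attainable with at most $Q$ queries, over objectives on $n$ nodes with supermodular degree at most Δ.

Adding nodes of zero marginal gain shows that ρ is non-increasing in $n$. Improved Greedy [1, Theorem 6], [4, Theorem 2.1] gives
$$\rho(n,\Delta,n^22^\Delta)\ge \frac1{\Delta+2}.\tag{1}$$

### C. Hiding an Optimum

Both lower bounds use the following standard argument.

***Lemma 1:*** Let $f_0$ be an objective, and let $f_\omega$ be a random objective with the same modularity sets. Suppose that:

- $f_0(S)\le b$ for every feasible $S$;
- the optimum of $f_\omega$ is always at least $U>0$;
- $\Pr[f_\omega(S)\ne f_0(S)]\le\pi$ for every fixed $S\subseteq V$.

Then an algorithm with $Q$ queries has ratio at most $b/U+(Q+1)\pi$.

*Proof:* Fix the algorithm's coins and run it on $f_0$. Its queries and output form at most $Q+1$ sets. With probability at least $1-(Q+1)\pi$, the function $f_\omega$ agrees with $f_0$ on all of them. The run on $f_\omega$ is then identical, and it obtains at most a fraction $b/U$ of the optimum. Otherwise it obtains at most the optimum. Averaging over ω and the coins proves the claim. ∎

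## IV. The Greedy Query Budget

***Theorem 1:*** For every $A\ge1$ there is a constant $C_A$ such that
$$\rho(n,\Delta,2^{A\Delta})\le C_A/\Delta\qquad\text{for all }\Delta\ge1\text{ and }n\ge C_A\Delta.$$

***Corollary 1:*** Fix $a\ge2$. Then $\rho(n,\Delta,2^{a\Delta}n^a)=\Theta(1/\Delta)$ whenever $\log_2n\le\Delta\le n/C_{2a}$. In particular, no algorithm with $2^{O(\Delta)}\mathrm{poly}(n)$ queries has worst-case ratio ω(1/Δ).

*Proof:* In this range $2^{a\Delta}n^a\le2^{2a\Delta}$, so Theorem 1 and Eq. 1 apply. For every large Δ, the range contains some $n$. ∎

The rest of this section proves Theorem 1.

### A. Construction

Fix an even integer $K\ge32A$, and set
$$n=K\Delta,\qquad k=n/2,\qquad \varepsilon=n^{-1/4}.$$
It suffices to treat this $n$. We may assume that Δ is large, since bounded Δ is covered by increasing $C_A$. In this section, implicit constants depend only on $K$.

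**The graph.** Let $\theta=1/(2K)$. With high probability, a random graph with edge probability θ has maximum degree at most Δ. Also, with high probability, its adjacency matrix satisfies $\|\mathrm{Adj}-\theta J\|=O(\sqrt n)$ in operator norm [14], where $J$ is the all-ones matrix. Fix such a graph Γ. For $x\in[0,1]^V$, define
$$B=\frac{\mathrm{Adj}-\theta J}{\theta n},\qquad \eta(x)=Bx,\qquad q(x)=x^{\mathsf T}Bx,\qquad p(x)=\frac1n\sum_vx_v.$$
Thus $\eta_v$ compares the seed density around $v$ with the global density $p$. Every entry of $B$ is $O(1/n)$, and $B_{uw}=-1/n$ on non-edges. Since $\|B\|=O(n^{-1/2})$,
$$\sum_v\eta_v(x)^2=O(1),\qquad |q(x)|=O(\sqrt n)=O(n\varepsilon^2).\tag{2}$$

**The hidden set.** Let χ be either the zero vector or a ±1 vector with exactly $n/2$ positive entries. Define
$$s(x)=p(x)-\frac12+\left[\left(\frac{\langle\chi,x\rangle}{n}-\frac14\right)^+\right]^3,\qquad t(x)=s(x)^+.$$
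Since $\langle\chi,x\rangle\le n/2$, we have
$$0\le t\le1,\qquad \frac1{2n}\le\partial_us\le\frac2n,\qquad |\partial_{uw}s|\le\frac2{n^2}.\tag{3}$$

**The main term.** The function $n^2t^6$ has the gap we want, but it makes all pairs complementary. We replace it by
$$F=n^2t^6+100\,n\,t^4q.$$
The added term has size only $O(n^{3/2})$, yet it contributes $-200t^4$ to the mixed derivative on each non-edge. It causes errors at nodes with large $|\eta_v|$, and the remaining terms correct these errors.

**The filter.** Fix a non-decreasing $C^2$ function $\varphi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,-1]$ and 1 on $[-1/2,\infty)$. Define
$$h(x)=\frac{(t(x)^4+1/n)^{1/4}}{100},\qquad a_v(x)=\varphi\!\left(\frac{\eta_v(x)}{h(x)}\right),\qquad y_v(x)=x_va_v(x).$$
The vector $y(x)$ discounts seeds that have unusually few seeded neighbors. Finally, let
$$G(x)=F(y(x)),\qquad H(x)=n\sum_vx_v\big(\eta_v(x)^+\big)^5,\qquad P(x)=n\big(3p(x)-p(x)^2\big).$$
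These functions are $C^2$. For constants $C_1,C_2$ chosen below, the objective is
$$f_\chi(S)=(G+C_1H+C_2P)(\mathbf 1_S)+\frac{3C_2}{n}\,e(S).\tag{4}$$
Only $G$ depends on χ. All estimates below are uniform in χ.

### B. Derivative Estimates

***Lemma 2:*** At every point of $[0,1]^V$, the following hold.

(a) For all $u,w$, equal or not, $|\partial_uF|=O(nt^4+nt^3\varepsilon^2)$ and $|\partial_{uw}F|=O(t^3+t^2\varepsilon^2)$.

(b) $\partial_uF\ge nt^4(3t+200\eta_u)-O(nt^3\varepsilon^2)$.

(c) On non-edges, $\partial_{uw}F\le O\big((\eta_u^+)^4+(\eta_w^+)^4+1/n\big)$.

*Proof:* Since $\partial_uq=2\eta_u$ and $\partial_{uw}q=2B_{uw}$,
$$\partial_uF=6n^2t^5\partial_us+400nt^3q\,\partial_us+200nt^4\eta_u,$$
$$\partial_{uw}F=n^2\partial_{uw}(t^6)+100nq\,\partial_{uw}(t^4)+800nt^3(\eta_w\partial_us+\eta_u\partial_ws)+200nt^4B_{uw}.$$
By Eq. 3, $|\partial_{uw}(t^6)|\le132t^4/n^2$ and $|\partial_{uw}(t^4)|=O(t^2/n^2)$. Parts (a) and (b) now follow from Eqs. 2 and 3. On a non-edge, the last term equals $-200t^4$, so
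$$\partial_{uw}F\le-68t^4+1600t^3(\eta_u^++\eta_w^+)+O(t^2\varepsilon^2).$$
Young's inequality gives $1600t^3z\le20t^4+O(z^4)$ for $z\ge0$. It also bounds the error term by $20t^4+O(\varepsilon^4)$. Since $\varepsilon^4=1/n$, part (c) follows. ∎

***Lemma 3:*** At every $x\in[0,1]^V$, we have $\partial_uG\ge-O(1)$. On non-edges,
$$\partial_{uw}G\le O\big((\eta_u(x)^+)^4+(\eta_w(x)^+)^4+1/n\big).$$

*Proof:* Write $h=h(x)$ and $y=y(x)$. The function $g(s)=((s^+)^4+1/n)^{1/4}$ satisfies $0\le g'\le1$ and $|g''|=O(1/g)$. With Eq. 3, this gives
$$\frac{\max\{t(x),\varepsilon\}}{100}\le h\le\frac{t(x)+\varepsilon}{100},\qquad 0\le\partial_wh\le\frac1{50n},\qquad |\partial_{uw}h|=O\!\left(\frac1{n^2h}\right).\tag{5}$$

We first bound the derivatives of the filter. Let $\Lambda=\{v:\eta_v(x)<-h/2\}$. By Eq. 2, $|\Lambda|=O(h^{-2})$. The first and second derivatives of $a_v$ vanish unless $-h<\eta_v(x)<-h/2$. In that range,
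$$\partial_w\frac{\eta_v}{h}=\frac{B_{vw}-(\eta_v/h)\,\partial_wh}{h}=O\!\left(\frac1{nh}\right),\qquad \partial_{uw}\frac{\eta_v}{h}=O\!\left(\frac1{n^2h^2}\right).$$
On a non-edge $\{v,w\}$, the numerator above is at most $-1/n+1/(50n)<0$. Hence
$$-O\!\left(\frac1{nh}\right)\le\partial_wa_v\le0\quad\text{on non-edges}.\tag{6}$$
Summing over Λ gives, for all $u,w$,
$$\sum_v|\partial_wa_v|=O\!\left(\frac1{nh^3}\right),\qquad\sum_v|\partial_{uw}a_v|=O\!\left(\frac1{n^2h^4}\right).\tag{7}$$

Next we bound the derivatives of $F$ at $y$, which we denote by $F_v$ and $F_{vv'}$. Since $\|x-y\|_1\le|\Lambda|=O(\sqrt n)$,
$$|t(x)-t(y)|=O(\varepsilon^2),\qquad|\eta_v(x)-\eta_v(y)|=O(\varepsilon^2).\tag{8}$$
Thus $t(y)=O(h)$. Also $\varepsilon=O(h)$, so Lemma 2(a) yields
$$|F_v|=O(nh^4),\qquad|F_{vv'}|=O(h^3).\tag{9}$$
Suppose that $\eta_u(x)\ge-h$. Eqs. 5 and 8 then give $200\eta_u(y)\ge-2t(y)-O(\varepsilon)$. Lemma 2(b), with $t=t(y)$, implies
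$$F_u\ge n\big(t^5-O(t^4\varepsilon+t^3\varepsilon^2)\big)\ge-O(n\varepsilon^5)=-O(\varepsilon).\tag{10}$$
The second inequality holds because the bracket is non-negative unless $t=O(\varepsilon)$.

We now apply the chain rule. Put $E_{vu}=x_v\,\partial_ua_v$. Then
$$\partial_uG=a_uF_u+\sum_vF_vE_{vu}.$$
If $a_u\ne0$, then Eq. 10 applies to the first term. The sum is $O(h)$ by Eqs. 7 and 9. This proves the first claim.

For a non-edge $\{u,w\}$,
$$\begin{aligned}\partial_{uw}G={}&a_ua_wF_{uw}+\big(F_u\,\partial_wa_u+F_w\,\partial_ua_w\big)+\sum_vx_vF_v\,\partial_{uw}a_v\\&+\sum_v\big(a_uF_{uv}E_{vw}+a_wF_{wv}E_{vu}\big)+\sum_{v,v'}F_{vv'}E_{vu}E_{v'w}.\end{aligned}$$
We bound the five terms in order.

1. The first term obeys the claimed bound, by Lemma 2(c), Eq. 8, and $0\le a_ua_w\le1$.
2. If $\partial_wa_u\ne0$, then Eq. 10 applies. With Eq. 6, it gives $F_u\,\partial_wa_u\le O(\varepsilon/(nh))=O(1/n)$. The other summand is symmetric.
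3. By Eqs. 7 and 9, the third term is $O(nh^4/(n^2h^4))=O(1/n)$.
4. Likewise, the fourth term is $O(h^3/(nh^3))=O(1/n)$.
5. The fifth term is $O(1/(n^2h^3))$, which is $O(1/n)$ because $h\ge\varepsilon/100$. ∎

### C. Completing the Lower Bound

*Proof of Theorem 1:* We verify the conditions of Lemma 1.

**Monotonicity and modularity sets.** By Eq. 2, both $\sum_v|\eta_v|^3$ and $\sum_v\eta_v^4$ are $O(1)$. Therefore
$$\partial_uH=n(\eta_u^+)^5+5n\sum_vx_v(\eta_v^+)^4B_{vu}\ge-O(1).$$
On a non-edge,
$$\partial_{uw}H=-5(\eta_u^+)^4-5(\eta_w^+)^4+20n\sum_vx_v(\eta_v^+)^3B_{vu}B_{vw},$$
and the last term is $O(1/n)$. Choose $C_1$ large enough to cancel the fourth powers in Lemma 3. Then $G+C_1H$ has first derivatives at least $-O(1)$, and mixed derivatives at most $O(1/n)$ on non-edges.

We have $\partial_uP\ge1$ and $\partial_{uw}P=-2/n$. Choose $C_2\ge2$ large enough to absorb both errors. Integrating along edges and squares of the cube shows that $f_\chi$ is monotone and that
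$$D_{uw}f_\chi\le-1/n\quad\text{on non-edges}.\tag{11}$$
On sets of size at most two, $G=0$ and $H=O(n^{-4})$. Hence
$$D_{uw}f_\chi(\emptyset)\ge C_2/n-O(n^{-4})\ge1/n\quad\text{on edges}.\tag{12}$$
Also $f_\chi(\emptyset)=0$. So every $f_\chi$ is an objective whose modularity sets are exactly the neighborhoods in Γ.

**The gap.** If $\chi=0$ and $|S|\le n/2$, then $p(y)\le1/2$, and so $G=0$. The other terms of Eq. 4 are non-negative and $O(n)$. Thus $f_0=O(n)$ on feasible sets.

If $\chi\ne0$, let $S^*$ be its set of positive entries. Then $t(\mathbf 1_{S^*})=1/64$, and Eq. 8 gives $t(y)\ge1/128$. Consequently,
$$f_\chi(S^*)\ge128^{-6}n^2-O(n^{3/2})=\Omega(n^2).$$

**Indistinguishability.** Choose $S^*$ uniformly among the sets of size $n/2$. For each fixed $z\in[0,1]^V$, Hoeffding's inequality for sampling without replacement [15] gives
$$\Pr[\langle\chi,z\rangle>n/4]\le e^{-n/16}.$$
Fix $x=\mathbf 1_S$, and let $y^0$ be its filtered vector under $\chi=0$. If $\langle\chi,x\rangle\le n/4$, then $h(x)$ is the same as under $\chi=0$, so $y(x)=y^0$. If also $\langle\chi,y^0\rangle\le n/4$, then $f_\chi(S)=f_0(S)$. We may therefore take $\pi=2e^{-n/16}\le2e^{-2A\Delta}$.

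Lemma 1 bounds the ratio by $O(1/n)+2(2^{A\Delta}+1)e^{-2A\Delta}=O(1/\Delta)$. ∎

Theorem 1 shows that a small value of $\Delta/n$ says little about the overall shape of an objective. Up to lower-order terms, $f_0$ is the convex function $n^2((p-1/2)^+)^6$, although each node complements at most a fraction $1/K$ of the nodes.

## V. An Exponential Query Budget

The constant in Theorem 1 grows with $A$. A different construction handles $2^{\Omega(n)}$ queries for every Δ, at the cost of a logarithm.

***Theorem 2:*** There are a constant $C$ and infinitely many $n$ such that
$$\rho(n,\Delta,2^{n/16})\le C\,\frac{\log\Delta}{\Delta}\qquad\text{for all }2\le\Delta\le n.$$

### A. Codes and Tests

We use the locally testable LDPC codes of Panteleev and Kalachev [9, Theorem 1]. There are constants $\delta,\kappa>0$ and $d$ such that, for infinitely many $N$, some binary linear code $\mathcal C\subseteq\{0,1\}^N$ has these properties:

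- $|\mathcal C|\ge2^{N/4}$, and the minimum distance is at least $\delta N$.
- The code is defined by parity checks of at most $d$ coordinates each, and each coordinate lies in at most $d$ checks.
- Every word $z$ violates at least a fraction $\kappa\cdot\mathrm{dist}(z,\mathcal C)/N$ of the checks.

We may assume that $N$ and Δ exceed suitable absolute constants. Every coordinate lies in some check, because the distance exceeds one. So there are at least $N/d$ checks, and a uniform check contains a given coordinate with probability at most $d^2/N$.

Set $V=[N]\times\{0,1\}$, $n=2N$, and $k=N$. A word $z$ corresponds to the feasible set $S_z=\{(i,z_i):i\in[N]\}$. Let $\nu_i(S)\in\{0,1,2\}$ count the nodes of $S$ with coordinate $i$. Fix $\gamma>0$ such that
$$\gamma\le\delta/16,\qquad(4d^2+1)\gamma\le\kappa\delta/8,$$
and put $\beta=\gamma^2/2$.

***Definition 4:*** A set $S$ is *large* if $|S|\ge(1+2\gamma)N$. It is *near* $c\in\mathcal C$ if $|S\,\triangle\,S_c|\le\delta N/2$. It is *remote* if it is neither large nor near any codeword.

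Distinct codewords satisfy $|S_c\triangle S_{c'}|\ge2\delta N$. Hence sets near different codewords differ in at least $\delta N>2$ nodes.

***Definition 5:*** A *test* of length $\ell$ consists of $\ell$ uniform coordinates and $\ell$ uniform checks, all independent. Its *scope* is the set of at most $(d+1)\ell$ coordinates involved.

- $S$ *passes* the test if $\nu_i(S)\ge1$ for each sampled coordinate $i$, and each sampled check has a satisfying assignment whose nodes all lie in $S$.
- $S$ *overflows* the test if the sum of $\nu_i(S)$ over the $\ell$ sampled coordinates is at least $(1+\gamma)\ell$.

Both events are increasing in $S$ and depend only on nodes whose coordinates lie in the scope.

***Lemma 4:*** For a fixed set $S$ and a random test, each of the following has probability at most $e^{-\beta\ell}$:

(a) $S$ overflows, if $S$ is feasible;

(b) $S$ does not overflow, if $S$ is large;

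(c) $S$ passes, if $S$ is remote.

*Proof:* The mean of $\nu_i(S)$ is $|S|/N$, so (a) and (b) follow from Hoeffding's inequality.

For (c), suppose first that at least $\gamma N$ coordinates have $\nu_i=0$. Then $S$ passes with probability at most $(1-\gamma)^\ell\le e^{-\beta\ell}$.

Otherwise, since $S$ is not large, fewer than $3\gamma N$ coordinates have $\nu_i=2$. So the set $I=\{i:\nu_i\ne1\}$ has size less than $4\gamma N$. Let $z$ be a word that agrees with $S$ outside $I$. Then $|S\triangle S_z|=|I|$. Since $S$ is near no codeword,
$$2\,\mathrm{dist}(z,\mathcal C)\ge\delta N/2-4\gamma N\ge\delta N/4.$$
A uniform check is therefore violated by $z$ and disjoint from $I$ with probability at least $\kappa\delta/8-4\gamma d^2\ge\gamma$. One such check makes $S$ fail. The passing probability is again at most $(1-\gamma)^\ell$. ∎

### B. A Sparse Family of Tests

***Lemma 5:*** There are a graph Γ of maximum degree at most Δ, positive integers $b$ and $U=O(N^2)$ with $U/b=\Omega(\Delta/\log\Delta)$, and integer-valued monotone Γ-submodular functions $T,W$ such that:

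(a) $W\le b$ on feasible sets;

(b) $W\ge U$ on large sets;

(c) $T\le b$ on remote sets;

(d) $T(S_c)\ge U$ for all $c\in\mathcal C$;

(e) $T=W=0$ on sets of size at most one.

*Proof:* Set
$$\ell=\left\lceil\frac2\beta\ln(e\Delta)\right\rceil,\qquad b=\left\lceil\frac{4N}{\beta\ell}\right\rceil,\qquad L=\left\lfloor\frac{\beta\Delta}{30(d^2+1)(d+1)\ell}\right\rfloor.$$
Then $L=\Theta(\Delta/\log\Delta)$ and $L\le\Delta$. Since $\Delta\le2N$ and $N$ is large, $b\le5N/(\beta\ell)$. Sample $Lb$ independent tests of length $\ell$.

Fix a set $S$ and one of the events in Lemma 4. The probability that this event occurs for at least $b$ tests is at most
$$\binom{Lb}{b}e^{-\beta\ell b}\le\big(eLe^{-\beta\ell}\big)^b\le e^{-\beta\ell b/2}\le e^{-2N}.$$
There are at most $3\cdot4^N$ choices of set and event. So, with probability $1-o(1)$, each of these events occurs for fewer than $b$ tests. Moreover, the probability that some test has all its sampled coordinates equal is at most $LbN^{1-\ell}=o(1)$.

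The expected number of scopes containing a fixed coordinate is at most
$$Lb\cdot\frac{\ell(d^2+1)}N\le\mu:=\frac{5(d^2+1)L}{\beta}.$$
Discard a test if some coordinate of its scope lies in more than $2\mu$ other scopes. Conditional on the test, Chebyshev's inequality bounds this probability by $1/\mu$ for each coordinate. A test is thus discarded with probability at most $(d+1)\ell/\mu$, which is at most $1/4$ for large Δ. By Markov's inequality, with probability at least $1/2$ the number $R$ of remaining tests is at least $Lb/2$. Fix an outcome with all these properties.

Join two distinct nodes in Γ if their coordinates lie in a common remaining scope. Each coordinate lies in at most $2\mu+1\le3\mu$ remaining scopes. Hence every degree is at most $6\mu(d+1)\ell\le\Delta$.

Let $T(S)$ and $W(S)$ count the remaining tests that $S$ passes and overflows, respectively. Each is a sum of increasing functions that depend on one clique of Γ. Both are therefore monotone and Γ-submodular.

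Put $U=R-b\ge(L/2-1)b$. Parts (a)–(c) follow from the union bound above. Part (d) holds because $S_c$ passes every test. A set of size at most one cannot overflow, and it cannot cover two distinct sampled coordinates. This gives (e). ∎

### C. Gluing Two Objectives

*Proof of Theorem 2:* Define
$$f_0=\min\{U,\;W+\min\{T,b\}\},\qquad \bar f=\min\{U,\;W+T\}.$$
Monotone Γ-submodular functions are closed under sums. They are also closed under truncation at a constant. Indeed, on a non-edge $\{u,w\}$, adding $w$ can only shrink the increment due to $u$ and raise the value from which that increment starts. Hence $f_0$ and $\bar f$ are monotone and Γ-submodular.

By Lemma 5(b) and (c), the two functions agree on large sets and on remote sets. They can differ only on sets near a codeword. For $c\in\mathcal C$, define
$$f^{c}(S)=\begin{cases}\bar f(S)&\text{if }S\text{ is near }c,\\ f_0(S)&\text{otherwise.}\end{cases}$$
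Consider the four sets $S$, $S\cup\{u\}$, $S\cup\{w\}$, and $S\cup\{u,w\}$. If none is near $c$, then $f^c=f_0$ on all four. If one is near $c$, then none is near another codeword, so $f^c=\bar f$ on all four. Monotonicity and Γ-submodularity are conditions on such quadruples, so $f^c$ has both properties.

By Lemma 5(e), all these functions satisfy $D_{uw}f(\emptyset)\ge0$. Add $e(S)/n^2$, which lies in $[0,1]$, to $f_0$ and to every $f^c$. Their modularity sets are now exactly the neighborhoods in Γ.

By Lemma 5(a), $f_0\le2b+1$ on feasible sets. By Lemma 5(d), $f^c(S_c)\ge U$. Each set is near at most one codeword, so for uniform $c$ we may take $\pi=2^{-N/4}$. With $Q=2^{n/16}=2^{N/8}$, Lemma 1 bounds the ratio by
$$\frac{2b+1}{U}+2^{1-N/8}=O\!\left(\frac{\log\Delta}{\Delta}\right),$$
where the last step uses $\Delta\le2N$. ∎

The role of $W$ is to saturate the objective before a set can be large enough to contain two codewords. The sets on which the cap $b$ matters then fall into exponentially many separated regions. Lifting the cap in one region changes no value elsewhere.

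## VI. Realization by Hypergraph Cascades

In the model of [1], a hyperedge of weight one activates its tail once all its head nodes are active. The spread $\sigma(S)$ is the expected number of nodes that are eventually active.

***Theorem 3:*** Theorems 1 and 2 remain true for spreads of one-round hypergraph cascades with unit weights, when seeds and queries are restricted to a candidate set $V$. Here $n=|V|$, and the modularity sets are those of σ on subsets of $V$. The hypergraphs have $\mathrm{poly}(n)$ nodes and may have exponentially many hyperedges.

*Proof:* We first make the hard objectives integer-valued. In Theorem 2, take $g=n^2f$. In Theorem 1, take $g=\lfloor4nf\rfloor$ before adding any dummy nodes. Rounding down preserves monotonicity and changes each second difference by less than 2. By Eqs. 11 and 12, it preserves the modularity sets.

In each family, the functions $g$ are bounded by a common integer $m=\mathrm{poly}(n)$. Add non-candidate nodes $z_1,\dots,z_m$. For each $j$ and each minimal set $X\subseteq V$ with $g(X)\ge j$, add a unit-weight hyperedge from $X$ to $z_j$. Then
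$$\sigma(S)=|S|+g(S)\qquad\text{for all }S\subseteq V.$$
The term $|S|$ changes no second difference and is common to the whole family. On feasible sets it is at most $k$, which is dominated by the scaled upper bound on $f_0$. Lemma 1 therefore gives the same bounds up to constant factors. ∎

## VII. Conclusion

This paper studies cardinality-constrained maximization of monotone objectives from value queries and given modularity sets. In this model, the ratios of Improved Greedy and Capped Greedy are optimal up to a constant factor among algorithms with $2^{O(\Delta)}\mathrm{poly}(n)$ queries. Raising the budget to $2^{n/16}$ queries improves the worst-case ratio by at most a factor of O(log Δ). Two questions remain open. The first is whether that logarithmic gain can be attained. The second is whether the same query bounds hold for cascades in which every node may be a seed.

## References

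[1] H. Zheng, N. Wang, and J. Wu, "Non-submodularity and approximability: Influence maximization in online social networks," in *IEEE WoWMoM*, 2019.

[2] D. Kempe, J. Kleinberg, and É. Tardos, "Maximizing the spread of influence through a social network," in *ACM SIGKDD*, 2003.

[3] U. Feige and R. Izsak, "Welfare maximization and the supermodular degree," in *ITCS*, 2013.

[4] M. Feldman and R. Izsak, "Constrained monotone function maximization and the supermodular degree," in *APPROX/RANDOM*, 2014. arXiv:1407.6328.

[5] W. Chen, S.-H. Teng, and H. Zhang, "Capturing complementarity in set functions by going beyond submodularity/subadditivity," arXiv:1805.04436, 2018.

[6] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, 1978.

[7] U. Feige, V. S. Mirrokni, and J. Vondrák, "Maximizing non-monotone submodular functions," *SIAM Journal on Computing*, 2011.

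[8] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM Journal on Computing*, 2013.

[9] P. Panteleev and G. Kalachev, "Asymptotically good quantum and locally testable classical LDPC codes," in *ACM STOC*, 2022. arXiv:2111.03654.

[10] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes, "Locally testable codes with constant rate, distance, and locality," in *ACM STOC*, 2022. arXiv:2111.04808.

[11] D. Zuckerman, "On unapproximable versions of NP-complete problems," *SIAM Journal on Computing*, 1996.

[12] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," in *ACM STOC*, 2001.

[13] Y. Yoshida and Z. Zhang, "Sensitivity lower bounds via locally testable codes," arXiv:2606.31657, 2026.

[14] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica*, 1981.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 1963.
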